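\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage{dsfont,amsthm}

\newcommand{\N}{{\mathds N}}
\newcommand{\Z}{{\mathds Z}}
\newcommand{\R}{{\mathds R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\med}{\operatorname*{median}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Strong Consistency of the Nonoverlapping Block Bootstrap and the Multiplication Table}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almost sure theorems for the block bootstrap often require the block length to be constant between consecutive powers of two. We show that this requirement decides how far the moment and mixing assumptions for the nonoverlapping block bootstrap of the sample mean can be relaxed.

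First we consider integrable stationary sequences that are summably $\psi$-mixing (for instance $m$-dependent) and satisfy a nondegenerate central limit theorem with norming $\sqrt n$. Dyadically constant block lengths of order $n^\epsilon$, $0<\epsilon<1$, give strong consistency if and only if $E|X_1|^{2-2\epsilon}<\infty$. For the block length $\lfloor n^\epsilon\rfloor$, the exact moment function is $x^2(\log x)^{-\kappa}(\log\log x)^{-3/2}$, where $\kappa=0.08607\ldots$ is the exponent in the multiplication table problem of Erd\H{o}s.

Then we consider stationary sequences with $2+\delta$ moments and strong mixing rate $O(n^{-a})$, $0<a\le(2+\delta)/\delta$, that satisfy the same central limit theorem with convergence of variances. We determine the interval of exponents $\epsilon$ for which strong consistency can fail with dyadically constant block lengths. Above this interval such block lengths always work, whereas $\lfloor n^\epsilon\rfloor$ can fail.
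\end{abstract}

\noindent{\itshape keywords:} block bootstrap, batch means, strong consistency, mixing sequences, distribution of divisors

\section{Introduction}

\subsection{Mixing Sequences}

For independent, identically distributed data, the bootstrap of the sample mean is almost surely asymptotically normal exactly when the variance is finite, see Gin\'e and Zinn \cite{gine}. We look for exact conditions of this kind under dependence. Throughout, $(X_t)_{t\in\Z}$ is a stationary sequence with finite mean $\mu$ whose sample mean satisfies
\begin{equation}\label{clt}
\sqrt n(\bar X_n-\mu)\rightarrow N(0,\sigma^2)\quad\text{in distribution, for some }\sigma^2>0.
\end{equation}

\begin{definition}
Let $\mathcal F_s^t$ be the $\sigma$-field generated by $X_s,\ldots,X_t$, and put
\[
\alpha(n)=\sup|P(A\cap B)-P(A)P(B)|,\qquad
\psi(n)=\sup\left|\frac{P(A\cap B)}{P(A)P(B)}-1\right|,
\]
with suprema over $A\in\mathcal F_{-\infty}^0$ and $B\in\mathcal F_n^\infty$ of positive probability. The sequence is strongly mixing if $\alpha(n)\to0$. We call it summably $\psi$-mixing if $\sum_{n\ge m}\psi(n)<\infty$ for some $m$.
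\end{definition}

Every $m$-dependent sequence is summably $\psi$-mixing. Bradley \cite{brad} treats both coefficients in detail. Even for $1$-dependent sequences, (\ref{clt}) does not require a finite variance.

\begin{example}\label{exa}
Suppose that a Gaussian random walk is observed with independent, identically distributed, integrable errors $G_t$, which are independent of the walk. The observed increments are
\[
X_t=\mu+Y_t+G_t-G_{t-1}
\]
with independent standard normal $Y_t$. They are $1$-dependent and satisfy (\ref{clt}) with $\sigma^2=1$, because the errors telescope.
\end{example}

\subsection{Block Bootstrap}

Carlstein's method \cite{carl} uses a block length $p=p(n)\in\{1,\ldots,n\}$ and cuts the sample into the $k=k(n)=\lfloor n/p\rfloor$ blocks $(X_{(i-1)p+1},\ldots,X_{ip})$. One draws $k$ of these uniformly with replacement. Let $\bar X^*$ be the mean of the resulting $kp$ values and $T_n^*=\sqrt{kp}(\bar X^*-\bar X_{kp})$. With a star indicating conditioning on the data, put
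\[
V_n=\Var^*T_n^*,\qquad
\Delta_n=\sup_{x\in\R}\left|P^*(T_n^*\le x)-P\left(\sqrt n(\bar X_n-\mu)\le x\right)\right|.
\]
Up to the factor $k/(k-1)$, $V_n$ is the batch means estimator of $\sigma^2$. The bootstrap is strongly consistent if $\Delta_n\to0$ a.s., and weakly consistent if $\Delta_n\to0$ in probability.

\begin{definition}
Let $0<\epsilon<1$. The block length has order $n^\epsilon$ if $c_1n^\epsilon\le p(n)\le c_2n^\epsilon$ for some $c_1,c_2>0$. It is dyadic if it is constant on each interval $2^{l-1}<n\le2^l$. It is exhaustive if it takes every sufficiently large integer value.
\end{definition}

The familiar choices $\lfloor n^{1/3}\rfloor$ and $\lfloor\sqrt n\rfloor$ are exhaustive.

Weak consistency is known under mild assumptions. Radulovi\'c \cite{radu} obtained it for moving blocks from strong mixing, (\ref{clt}) and uniform integrability of $n(\bar X_n-\mu)^2$. Tewes, Politis and Nordman \cite{tewe} extended this result, and Calhoun \cite{calh} treated near epoch dependent data.

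The work on strong consistency that we know gives sufficient conditions. Shao and Yu \cite{shyu} and Peligrad \cite{peli} studied circular blocks. Sharipov and Wendler \cite[Theorem 2.2]{shwe} proved strong consistency for nonoverlapping blocks of dyadic length $p\to\infty$, $p=O(n^\epsilon)$, if
\begin{equation}\label{sw}
E|X_1|^{2+\delta}<\infty\qquad\text{and}\qquad\alpha(n)=O(n^{-a})\ \text{ for some }a>\frac{2+\delta}{\delta}.
\end{equation}
They describe dyadic constancy as a technical requirement of their proof. Dehling, Sharipov and Wendler \cite{dsw} extended the theory to Hilbert spaces. For Markov chains, strong consistency of batch means with $p=\lfloor n^\epsilon\rfloor$ has been derived from strong invariance principles under more than two moments, see Flegal and Jones \cite{fleg} and the references there.

\subsection{Cut Points and the Multiplication Table}

In Example \ref{exa}, a large error $G_t$ affects the block sums only if a block ends at $t$. An almost sure statement must therefore take into account every position at which the sample is ever cut.

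\begin{definition}
The cut points at time $n$ are $p(n),2p(n),\ldots,k(n)p(n)$. Let $\nu(t)\in[t,\infty]$ be the first time at which $t\in\N$ is a cut point, and let
\[
D(x)=\#\{t\in\N:\nu(t)\le x\},\qquad x\ge0.
\]
\end{definition}

For $p=\lfloor\sqrt n\rfloor$, the function $D$ essentially counts the distinct entries of a multiplication table. This counting problem is due to Erd\H{o}s. After work of Erd\H{o}s and Tenenbaum, Ford \cite{ford} found the exact order, which involves the constant
\[
\kappa=1-\frac{1+\log\log2}{\log2}=0.08607\ldots
\]

We ask how far each of the two assumptions in (\ref{sw}) can be weakened when (\ref{clt}) is retained. For summably $\psi$-mixing sequences and block lengths of order $n^\epsilon$ with $D(2x)=O(D(x))$, we show that $ED(X_1^2)<\infty$ is necessary and sufficient for strong consistency (Theorems \ref{theo1} and \ref{theo2}). We then keep $2+\delta$ moments, assume convergence of the variances, and allow $a\le(2+\delta)/\delta$ (Theorem \ref{theo3}). In both cases, dyadic and exhaustive block lengths of the same order behave differently. We are not aware of an earlier result in which they do.

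\section{Main Results}

The letters $c$ and $C$ stand for positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. A function $\Lambda:[0,\infty)\to[0,\infty)$ is called doubling if it is nondecreasing and $\Lambda(2x)\le C\Lambda(x)$ for $x\ge1$.

\subsection{Exact Moment Conditions}

\begin{theorem}\label{theo1}
Let $(X_t)$ be stationary, integrable and summably $\psi$-mixing, and assume (\ref{clt}). Let $p$ have order $n^\epsilon$.
\begin{enumerate}
\item If $E\Lambda(X_1^2)<\infty$ for some doubling function $\Lambda\ge D$, then $V_n\to\sigma^2$ and $\Delta_n\to0$ almost surely.
\item If $D$ is doubling and $ED(X_1^2)=\infty$, then $\limsup V_n=\infty$ and $\limsup\Delta_n>0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theo2}
Let $(X_t)$ and $p$ be as in Theorem \ref{theo1}, and put $L=\log(3+|X_1|)$.
\begin{enumerate}
\item If $p$ is dyadic, the bootstrap is strongly consistent if and only if $E|X_1|^{2-2\epsilon}<\infty$.
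\item If $p$ is exhaustive, the bootstrap is strongly consistent if and only if
\begin{equation}\label{fordmoment}
E\left[\frac{X_1^2}{L^\kappa(\log L)^{3/2}}\right]<\infty.
\end{equation}
\item If the set of values of $p$ differs from the set of primes by finitely many elements, the bootstrap is strongly consistent if and only if $E[X_1^2/L]<\infty$.
\end{enumerate}
In each case, the same condition is necessary and sufficient for $V_n\to\sigma^2$ a.s. Moreover, (\ref{fordmoment}) is sufficient for every block length of order $n^\epsilon$.
\end{theorem}

\begin{remark}
These equivalences hold for each individual process. In Example \ref{exa}, let $P(|G_1|>x)=x^{-2}(\log x)^{-\gamma}$ for large $x$. The variance is finite exactly when $\gamma>1$. With $p=\lfloor n^{1/3}\rfloor$, the bootstrap is strongly consistent exactly when
\[
\gamma\ge\frac{1+\log\log2}{\log2}=0.9139\ldots
\]
If the same block length is updated only at the powers of two, every $\gamma\in\R$ is allowed.
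\end{remark}

\begin{remark}
If $E|X_1|^{2-2\epsilon}<\infty$ in Theorem \ref{theo2}, every block length of order $n^\epsilon$ gives weak consistency. Indeed, every subsequence has a further subsequence along which $p$ agrees with a dyadic block length. Thus the arithmetic matters only for almost sure convergence.
\end{remark}

\subsection{Slow Mixing Rates}

Let $0<\delta\le\infty$ and $0<a\le(2+\delta)/\delta$. Denote by $\mathcal K(a,\delta)$ the class of stationary sequences that satisfy (\ref{clt}) and
\[
n\Var\bar X_n\to\sigma^2,\qquad E|X_1|^{2+\delta}<\infty,\qquad\alpha(n)=O(n^{-a}).
\]
For $\delta=\infty$, the moment condition means that $X_1$ is bounded, and $\delta/(2+\delta)=1$. Put
\[
\epsilon_-=\frac a{1+a}\cdot\frac\delta{2+\delta},\qquad\epsilon_+=\frac1{1+a},
\]
so that $0<\epsilon_-\le\epsilon_+<1$.

\begin{theorem}\label{theo3}
Let $a$ and $\delta$ be as above, and let $p$ have order $n^\epsilon$.
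\begin{enumerate}
\item The bootstrap is weakly consistent for every sequence in $\mathcal K(a,\delta)$.
\item If $p$ is dyadic and $\epsilon\notin[\epsilon_-,\epsilon_+]$, then $V_n\to\sigma^2$ and $\Delta_n\to0$ a.s.\ for every sequence in $\mathcal K(a,\delta)$.
\item Suppose that $\epsilon\in[\epsilon_-,\epsilon_+]$, or that $\epsilon>\epsilon_+$ and $p$ is exhaustive. Then $\mathcal K(a,\delta)$ contains a sequence with $\limsup V_n>\sigma^2$ and $\limsup\Delta_n>0$ a.s.
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 is the analogue of Radulovi\'c's theorem for nonoverlapping blocks and is included for comparison. Part 3 shows that the strict inequality in (\ref{sw}) cannot be relaxed, even if the central limit theorem and convergence of variances are assumed.

At the critical rate $a=(2+\delta)/\delta$, the interval $[\epsilon_-,\epsilon_+]$ is the single point $\delta/(2+2\delta)$. For instance, in the class $\mathcal K(1,\infty)$ of bounded sequences, dyadic block lengths can fail only for $\epsilon=1/2$, while $\lfloor n^\epsilon\rfloor$ can fail for every $\epsilon\ge1/2$.
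\end{remark}

\begin{remark}
We do not claim that dyadic constancy is needed under (\ref{sw}) itself. Theorem \ref{theo3} also makes no almost sure statement about nondyadic block lengths with $\epsilon<\epsilon_-$.
\end{remark}

\section{Preliminary Results}

From now on $\mu=0$, which is no loss of generality. For a sequence $Y=(Y_t)$ we write
\[
S_n(Y)=\sum_{t=1}^nY_t,\qquad S_{p,i}(Y)=S_{ip}(Y)-S_{(i-1)p}(Y),
\]
and we drop the argument if $Y=X$.

\subsection{Known Estimates}

The following facts can be found in \cite{brad}. Two variables bounded by $1$ and measurable with respect to $\mathcal F_{-\infty}^0$ and $\mathcal F_n^\infty$ have covariance at most $4\alpha(n)$ in modulus, or $16\alpha(n)$ if they are complex. If $\xi$ is integrable and $\mathcal F_n^\infty$-measurable, then
\begin{equation}\label{psi}
|E(\xi\mid\mathcal F_{-\infty}^0)-E\xi|\le\psi(n)E|\xi|.
\end{equation}
The maximal correlation $\rho(n)$ between these two $\sigma$-fields is at most $\psi(n)$. A stationary strongly mixing sequence is ergodic and has a trivial tail $\sigma$-field.

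For a summably $\psi$-mixing sequence, $m$ will denote an integer with $\sum_{n\ge m}\psi(n)\le1/2$. If $\xi_1,\ldots,\xi_s$ are nonnegative functions of observations at mutual distances at least $m$, then (\ref{psi}) gives
\begin{equation}\label{prod}
E(\xi_1\cdots\xi_s)\le2^sE\xi_1\cdots E\xi_s.
\end{equation}
Since $\psi$ is nonincreasing, such a sequence also has $\rho(n)=O(1/n)$.

\begin{lemma}[Ford {\cite[Corollary 2]{ford}}]\label{lemford}
Let $H(x,y,z)$ count the positive integers up to $x$ that have a divisor in $(y,z]$. Fix $\lambda>1$ and $0<\epsilon<1$. If $y\asymp x^\epsilon$, then for large $x$
\[
H(x,y,\lambda y)\asymp F(x):=\frac{x}{(\log x)^\kappa(\log\log x)^{3/2}}.
\]
\end{lemma}

\begin{lemma}[Shao {\cite[Theorem 1.1]{shao}}]\label{lemshao}
Let $(\xi_t)$ be stationary and centered, with $\rho(n)\le C_0/n$ for all $n$. For $q\ge2$ there is a constant $C$, depending only on $q$ and $C_0$, such that
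\[
E|S_n(\xi)|^q\le C\left((nE\xi_1^2)^{q/2}+nE|\xi_1|^q\right).
\]
\end{lemma}

\begin{lemma}\label{lemclass}
\begin{enumerate}
\item (Burkholder \cite{burk}) Integrable martingale differences $d_t$ satisfy $P(\sum_{t\le n}d_t^2>x^2)\le3E|S_n(d)|/x$ for $x>0$.
\item (Shao and Yu \cite{shyu}, see \cite[Lemma 3.3]{shwe}) If $(X_t)$ is stationary and centered and $ES_n^2\le Cn$, then $S_n=o(\sqrt n\log^2n)$ a.s.
\item (Bonami \cite{bona}) A polynomial $W$ of degree at most two in independent symmetric signs satisfies $\|W\|_4\le3\|W\|_2$.
\end{enumerate}
\end{lemma}

If $EW=0$ in part 3, H\"older's inequality gives $\|W\|_2/9\le E|W|\le2\|W\|_2P(W>0)^{1/2}$. Hence every polynomial as in part 3 satisfies
\begin{equation}\label{chaos}
P(W\ge EW)\ge1/324.
\end{equation}

\subsection{General Propositions for Block Sums}

Let $z_n(Y)\in\R^k$ be the vector with coordinates $(S_{p,i}(Y)-S_{kp}(Y)/k)/\sqrt{kp}$. It is linear in $Y$ and vanishes for constant sequences. We denote its maximum norm by $|z_n(Y)|_\infty$. Its Euclidean norm satisfies
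\begin{equation}\label{znorm}
|z_n(Y)|_2^2=\frac1{kp}\sum_{i=1}^kS_{p,i}(Y)^2-\frac{S_{kp}(Y)^2}{k^2p}.
\end{equation}
The statistic $T_n^*$ is the sum of $k$ independent draws from the coordinates of $z_n(X)$, and $V_n=|z_n(X)|_2^2$. The next criterion is of a standard type, compare \cite{gine} and \cite[Theorem 2]{tewe}.

\begin{proposition}\label{propcrit}
Assume (\ref{clt}) and $k\to\infty$. For a fixed realization and along any subsequence, $\Delta_n\to0$ if and only if $V_n\to\sigma^2$ and $|z_n(X)|_\infty\to0$.
\end{proposition}

\begin{proof}
By P\'olya's theorem, $\Delta_n\to0$ means that $T_n^*\to N(0,\sigma^2)$ in distribution. The two conditions imply this by Lindeberg's theorem.

Conversely, assume this convergence, and let $\varphi_n$ be the characteristic function of one draw $Z^*$. Then $\varphi_n^k$ converges locally uniformly to a function without zeros. So $\varphi_n\to1$, and the array is infinitesimal. The normal convergence criterion \cite[Theorem 5.15]{kall} gives $kP^*(|Z^*|>\eta)\to0$ for all $\eta>0$ and $k\Var^*(Z^*\mathds1_{\{|Z^*|\le1\}})\to\sigma^2$. The first quantity is the number of coordinates exceeding $\eta$ in modulus, so it is eventually zero. The second quantity then eventually equals $V_n$.
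\end{proof}

\begin{proposition}\label{propl2}
Let $(Y_t)$ be stationary, centered, square integrable and summably $\psi$-mixing, with $ES_n(Y)^2/n\to\sigma^2$. If $p$ has order $n^\epsilon$, then $|z_n(Y)|_2^2\to\sigma^2$ and $|z_n(Y)|_\infty\to0$ a.s.
\end{proposition}

\begin{proof}
For given $n$, put $B=n^{(1+\epsilon)/4}$, $Y_t''=Y_t\mathds1_{\{|Y_t|>B\}}$ and $Y_t'=Y_t-Y_t''+EY_t''$. Then $z_n(Y)=z_n(Y')+z_n(Y'')$. Both $p/B^2$ and $B^2/n$ are $O(n^{-(1-\epsilon)/2})$.

A block with $sm$ nonzero values $Y_t''$ contains $s$ of them at mutual distances at least $m$. By (\ref{prod}), such a block exists with probability at most $k(2pEY_1^2/B^2)^s$. This is summable in $n$ if $s$ is large. So almost surely, for large $n$,
\[
|z_n(Y'')|_2^2\le\frac{sm}{kp}\sum_{t\le n}Y_t^2\mathds1_{\{|Y_t|>B\}}.
\]
The right-hand side tends to zero by the ergodic theorem, because $B\to\infty$.

For $q\ge2$, Lemma \ref{lemshao} gives $E|S_p(Y')|^q\le CpB^{q-2}$ and $E|S_{kp}(Y')|^q\le Cn^{q/2}$. In particular, $E\max_i|S_{p,i}(Y')|^q\le CnB^{q-2}$. A second application, to the squared block sums, gives
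\[
E\Big|\sum_{i=1}^k\big(S_{p,i}(Y')^2-ES_p(Y')^2\big)\Big|^q\le C\big((nB^2)^{q/2}+nB^{2q-2}\big)\le C(nB^2)^{q/2}.
\]
For large $q$, Markov's inequality and the Borel--Cantelli lemma now show that
\[
\frac{\max_i|S_{p,i}(Y')|}{\sqrt n},\qquad\frac{S_{kp}(Y')^2}{k^2p},\qquad\frac1{kp}\sum_{i=1}^kS_{p,i}(Y')^2-\frac{ES_p(Y')^2}p
\]
all tend to zero a.s. Finally, $\sum\rho(n)<\infty$ implies $\Var S_p(Y'')\le CpE(Y_1'')^2=o(p)$. Hence $ES_p(Y')^2/p\to\sigma^2$.
\end{proof}

The number of cut points enters through the following strong law.

\begin{proposition}\label{propcut}
Let $(W_t)$ be nonnegative, stationary and summably $\psi$-mixing. Let $p$ have order $n^\epsilon$, and let $E\Lambda(W_1)<\infty$ for a doubling function $\Lambda\ge D$. Then
\[
\frac1n\sum_{i=1}^{k(n)}W_{ip(n)}\rightarrow0\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
For $\eta>0$ we have $\sum_tP(W_t\ge\eta\nu(t))=ED(W_1/\eta)<\infty$. Since $\nu(ip(n))\le n$ for $1\le i\le k(n)$, the Borel--Cantelli lemma shows that almost surely
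\begin{equation}\label{maxW}
\max_{1\le i\le k(n)}W_{ip(n)}\le\eta n\quad\text{for all large }n.
\end{equation}
It remains to exclude an accumulation of moderate values on one of the progressions. Let $\mathcal P_l=\{p(n):2^{l-1}<n\le2^l\}$ and
\[
N_l=\#\mathcal P_l,\qquad h_l=2^{(1-\epsilon)l},\qquad Q_l=\frac{\Lambda(2^l)}{h_l},\qquad\theta_l=h_lE\min(1,W_1/2^l).
\]
We first show that
\begin{equation}\label{NQ}
N_l\le CQ_l^2.
\end{equation}
Let $h\ge ch_l$ be the least value of $k(n)$ for $2^{l-1}<n\le2^l$, and put $A_q=\{q,2q,\ldots,hq\}$. If $q'/q=u/v$ in lowest terms, then $\#(A_q\cap A_{q'})\le h/\max(u,v)$. At most $2j$ pairs $(u,v)$ have $\max(u,v)=j$. Separating $j\le\sqrt{N_l}$ from $j>\sqrt{N_l}$, we obtain $\sum_{q'\in\mathcal P_l}\#(A_q\cap A_{q'})\le3h\sqrt{N_l}$. By the Cauchy--Schwarz inequality,
\[
\Lambda(2^l)\ge\#\bigcup_{q\in\mathcal P_l}A_q\ge\frac{(hN_l)^2}{3hN_l^{3/2}}=\frac{h\sqrt{N_l}}3.
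\]
This proves (\ref{NQ}). In particular $Q_l\ge c$.

Next we find $b\in(0,1)$ with
\begin{equation}\label{Qtheta}
\sum_lQ_l^b\theta_l<\infty.
\end{equation}
Let $x\ge1$ and $y=x/2^l$. The doubling property gives $\Lambda(x)\ge cQ_lh_l\min(1,y)^d$ for some fixed $d>0$. Also, $\Lambda(x)\ge k(\lfloor x\rfloor)\ge ch_ly^{1-\epsilon}$. Choose $b\in(0,1)$ with $bd\le\epsilon$. The geometric mean of the two bounds, with weights $b$ and $1-b$, yields
\[
Q_l^bh_l\min(1,y)\le C\Lambda(x)\cdot
\begin{cases}y^{b(1-\epsilon)},&y\le1,\\ y^{-(1-b)(1-\epsilon)},&y>1.\end{cases}
\]
The sum of the right-hand side over $l$ is at most $C\Lambda(x)$. Setting $x=\max(1,W_1)$ and taking expectations gives (\ref{Qtheta}).

Now fix an integer $s\ge2/b$, and put $\eta=s^{-2}$ and $u_t=\min(1,W_t/(\eta2^l))$. If numbers $v_i\in[0,1]$ have sum $v\ge s$, then
\[
s!\sum_{i_1<\cdots<i_s}v_{i_1}\cdots v_{i_s}\ge v(v-1)\cdots(v-s+1)\ge s!.
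\]
So Markov's inequality, (\ref{prod}) and (\ref{NQ}) give, for large $l$,
\[
P\Big(\max_{q\in\mathcal P_l}\sum_{1\le i\le2^l/q}u_{iq}\ge s\Big)\le CN_l\theta_l^s\le C(Q_l^b\theta_l)^s,
\]
where $C$ depends on $s$. This is summable by (\ref{Qtheta}). Together with (\ref{maxW}), we obtain that almost surely, for large $l$ and $2^{l-1}<n\le2^l$,
\[
\sum_{i=1}^{k(n)}W_{ip(n)}\le s\eta2^l\le\frac{2n}s.
\]
Since $s$ can be arbitrarily large, the proposition follows.
\end{proof}

\subsection{A Decomposition by Running Medians}

We show that every sequence in Theorem \ref{theo1} has a structure like that of Example \ref{exa}. The middle part of the proof is Gordin's martingale argument in $L^1$, see Esseen and Janson \cite{esse}. Running medians then produce a decomposition that retains the mixing property.

\begin{proposition}\label{propdec}
Let $(X_t)$ be as in Theorem \ref{theo1}, with $\mu=0$, and put
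\[
G_t=-\med_{0\le j\le4}\ \sum_{u=1}^{jm}X_{t+u},\qquad Y_t=X_t-G_t+G_{t-1}.
\]
Then $EY_1=0$, $EY_1^2<\infty$ and $ES_n(Y)^2/n\to\sigma^2$.
\end{proposition}

\begin{proof}
We begin by showing that $E|S_n|\le C\sqrt n$. By (\ref{clt}), there is a $K$ with $P(|S_n|>K\sqrt n)\le1/8$ for all $n$. Fix $x>0$, and let $f(y)=\min(|y|,x)$, $e_n=Ef(S_n)$ and $S'=S_{2n+m}-S_{n+m}$. Since $f$ is even and subadditive,
\[
f(S_n+S')\ge f(S_n)+f(S')-2\min(f(S_n),f(S')).
\]
By (\ref{psi}),
\[
E\min(f(S_n),f(S'))\le K\sqrt n+E\big[\mathds1_{\{|S_n|>K\sqrt n\}}f(S')\big]\le K\sqrt n+e_n/4.
\]
Moreover, $E|S_{2n}-S_n-S'|\le2mE|X_1|$. Therefore $e_n\le\frac23e_{2n}+C\sqrt n$, with $C$ independent of $x$. We iterate this inequality, using $e_{2^jn}\le x$ and $\frac23\sqrt2<1$, and get $e_n\le C\sqrt n$. Letting $x\to\infty$ proves the claim.

Next put
\[
g_t=-\sum_{j\ge1}E(X_{t+j}\mid\mathcal F_{-\infty}^t),\qquad d_t=X_t-g_t+g_{t-1}.
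\]
By (\ref{psi}), the series converges in $L^1$ and
\begin{equation}\label{gcond}
E\big(|g_t|\,\big|\,\mathcal F_{-\infty}^{t-m}\big)\le(2m+1)E|X_1|.
\end{equation}
The $d_t$ are stationary ergodic martingale differences with $E|S_n(d)|\le C\sqrt n$. Part 1 of Lemma \ref{lemclass} shows that $n^{-1}\sum_{t\le n}d_t^2$ is tight. Hence $Ed_1^2<\infty$ by the ergodic theorem. The martingale central limit theorem and (\ref{clt}) then give $Ed_1^2=\sigma^2$.

Since $\sum_{u=1}^{jm}X_{t+u}=\sum_{u=1}^{jm}d_{t+u}+g_{t+jm}-g_t$, we have
\[
|G_t-g_t|\le\sum_{u=1}^{4m}|d_{t+u}|+\Big|\med_{0\le j\le4}\,g_{t+jm}\Big|.
\]
The last term exceeds $x$ only if three of the five variables $|g_{t+jm}|$ do. By (\ref{gcond}) and successive conditioning, this has probability $O(x^{-3})$. Thus $G_t-g_t$ is square integrable. All assertions now follow from
\[
Y_t=d_t+(g_t-G_t)-(g_{t-1}-G_{t-1}).\qedhere
\]
\end{proof}

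\subsection{Lemmas for Slow Mixing Rates}

\begin{lemma}\label{lemmax}
Let $\xi_1,\ldots,\xi_k$ be identically distributed with values in $[0,B]$, and let $d\in\N$. Suppose that for each $i$, the strong mixing coefficient between $\sigma(\xi_j:j\le i-d)$ and $\sigma(\xi_i)$ is at most $\alpha$. Then for $x>0$
\[
P\Big(\max_{j\le k}\Big|\sum_{i\le j}(\xi_i-E\xi_1)\Big|>2x\Big)\le\frac{4dkE\xi_1^2}{x^2}+\frac{4kB\alpha}x.
\]
\end{lemma}

\begin{proof}
Let $\hat\xi_i=E(\xi_i\mid\xi_j,\ j\le i-d)$. Taking the covariance of $\xi_i$ with the sign of $\hat\xi_i-E\xi_1$ gives $E|\hat\xi_i-E\xi_1|\le4B\alpha$. Along each residue class modulo $d$, the variables $\xi_i-\hat\xi_i$ are martingale differences. By the inequalities of Doob and Cauchy--Schwarz, $\max_j|\sum_{i\le j}(\xi_i-\hat\xi_i)|$ has second moment at most $4dkE\xi_1^2$. Apply Markov's inequality to both parts.
\end{proof}

The next lemma replaces the bounds on higher moments of block sums that are used under (\ref{sw}).

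\begin{lemma}\label{lemtail}
Let $(X_t)$ be stationary and centered, with $ES_n^2\le Cn$ and $\alpha(n)=O(n^{-a})$. Let $q_l\asymp2^{\epsilon l}$ be positive integers, where $1/(1+a)<\epsilon<1$, and let $f(u)=1-e^{-u}$. Then
\[
\tau_l:=\frac{2^l}{q_l}E\big[f(S_{q_l}^2/2^{l+1})^2\big]\qquad\text{satisfies}\qquad\sum_l\tau_l<\infty.
\]
\end{lemma}

\begin{proof}
Put $U_x(q)=xEf(S_q^2/x)$, so that $0\le U_x(q)\le Cq$. The identity $2f(u)-f(2u)=f(u)^2$ shows that $\tau_l=(U_{2^{l+1}}(q_l)-U_{2^l}(q_l))/q_l$. The series therefore telescopes up to a summable error, provided that
\begin{equation}\label{compare}
\left|\frac{U_x(q_l)}{q_l}-\frac{U_x(q_{l+1})}{q_{l+1}}\right|\le Cx^{-c}\qquad\text{for }x=2^{l+1}.
\end{equation}

To prove (\ref{compare}), let $N=\max(q_l,q_{l+1})$, $w=\lceil x^{1/(1+a)}\rceil$ and $\chi_q(s)=Ee^{\mathrm isS_q}-1$. For $q+q'\le N$ and $S'=S_{q+q'}-S_q$,
\[
\chi_{q+q'}(s)-\chi_q(s)-\chi_{q'}(s)=E\big[(e^{\mathrm isS_q}-1)(e^{\mathrm isS'}-1)\big].
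\]
Deleting the first $\min(w,q')$ summands of $S'$ changes the right-hand side by at most $Cs^2\sqrt{Nw}$. After this deletion, the two factors have covariance at most $16\alpha(w)$ in modulus, and each has mean at most $Cs^2N$ in modulus. We integrate over $s$ with respect to $N(0,2/x)$, under which $\chi_q$ has mean $-U_x(q)/x$. This gives
\[
|U_x(q+q')-U_x(q)-U_x(q')|\le\omega:=C\big(\sqrt{Nw}+x\alpha(w)+N^2/x\big).
\]
Since $x\alpha(w)\le Cw$ and $N\asymp x^\epsilon$, we have $\omega\le CNx^{-c}$.

We finish with the usual stability argument for almost additive functions. Let $h(q)=U_x(q)-qU_x(N)/N$ and $\bar h=\max_{0\le q\le N}|h(q)|$. For $q\le N/2$ we have $2|h(q)|\le\bar h+\omega$. For $q>N/2$ we have $|h(q)|\le|h(N-q)|+\omega$, because $h(N)=0$. Hence $\bar h\le3\omega$. As $q_l\asymp q_{l+1}\asymp N$, this implies (\ref{compare}).
\end{proof}

Although the entries of a multiplication table have density zero, a short neighborhood of them has positive density.

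\begin{lemma}\label{lemprod}
Let $M,N,b\in\N$ with $b\ge\log(2\min(M,N))$. Then at least $cMN$ integers lie within distance $b/2$ of a product $iq$ with $N<i\le2N$ and $M<q\le2M$. The constant $c$ is absolute.
\end{lemma}

\begin{proof}
By symmetry, assume $M\le N$. Fix $q,q'$ with greatest common divisor $d$. The difference $iq-i'q'$ takes at most $2b/d+1$ values in $[-b,b]$. Each value determines $i$ modulo $q'/d$, so it arises from at most $Nd/M+1\le2Nd/M$ pairs $(i,i')$. Hence the number of quadruples with $|iq-i'q'|\le b$ is at most
\[
\frac{2N}M\sum_{q,q'}\big(2b+\gcd(q,q')\big)\le4bMN+\frac{2N}M\sum_{d\le2M}d\Big(\frac{2M}d\Big)^2\le CbMN.
\]
Let $r(t)$ count the pairs $(i,q)$ with $|t-iq|\le b/2$. Then $\sum_tr(t)\ge bMN$ and $\sum_tr(t)^2\le Cb^2MN$. The Cauchy--Schwarz inequality gives $\#\{t:r(t)>0\}\ge cMN$.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Exact Moment Conditions}

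\begin{proof}[Proof of Theorem \ref{theo1}]
Take $Y$ and $G$ from Proposition \ref{propdec}. The pair $(Y_t,G_t)$ is a function of $X_t,\ldots,X_{t+4m}$, so both sequences are summably $\psi$-mixing. By Proposition \ref{propl2},
\begin{equation}\label{Ypart}
|z_n(Y)|_2^2\to\sigma^2\quad\text{and}\quad|z_n(Y)|_\infty\to0\quad\text{a.s.}
\end{equation}
The block sums of $X-Y$ are $G_{ip}-G_{(i-1)p}$.

For part 1, the bound $|G_0|\le\sum_{u=1}^{4m}|X_u|$ and the doubling property give $E\Lambda(G_0^2)<\infty$. By (\ref{znorm}) and Proposition \ref{propcut},
\[
|z_n(X-Y)|_2^2\le\frac4{kp}\sum_{i=0}^kG_{ip}^2\rightarrow0\quad\text{a.s.}
\]
So (\ref{Ypart}) also holds for $X$, and Proposition \ref{propcrit} applies.

For part 2, note that $|X_1|\le|Y_1|+|G_1|+|G_0|$ and $ED(Y_1^2)\le EY_1^2<\infty$. As $D$ is doubling, it follows that for every $\lambda>0$
\[
\sum_tP\big(G_t^2\ge\lambda\nu(t)\big)=ED(G_0^2/\lambda)=\infty.
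\]
The series diverges along some residue class modulo $5m$. Along this class, (\ref{psi}) shows that conditioning on the earlier events reduces the probability of an event by a factor of at most $2$. Hence infinitely many of the events occur, almost surely. Put $\Gamma_n=\max_{0\le i\le k}|G_{ip}|$. Looking at the times $n=\nu(t)$, we obtain $\limsup\Gamma_n/\sqrt n=\infty$ a.s.

By (\ref{prod}) applied to $G$, for large $n$ the probability that five consecutive terms of $|G_0|,|G_p|,\ldots,|G_{kp}|$ exceed $\sqrt n$ is at most $k(2E|G_0|/\sqrt n)^5\le Cn^{-3/2}$. So almost surely, for large $n$,
\[
\Gamma_n\le\sqrt n+4\max_{1\le i\le k}|G_{ip}-G_{(i-1)p}|.
\]
The average of the block sums of $X-Y$ is at most $2\Gamma_n/k$ in modulus. Consequently,
\[
\sqrt n\,|z_n(X-Y)|_\infty\ge\frac{\Gamma_n-\sqrt n}4-\frac{2\Gamma_n}k.
\]
With (\ref{Ypart}), this gives $\limsup|z_n(X)|_\infty=\infty$ a.s. Part 2 follows from $V_n\ge|z_n(X)|_\infty^2$ and Proposition \ref{propcrit}.
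\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
We determine the order of $D(x)$ for large $x$. In each case it shows that $D$ is doubling and that $ED(X_1^2)<\infty$ is the stated moment condition, so that Theorem \ref{theo1} applies.

If $p$ is dyadic, the times $2^{l-1}<n\le2^l$ contribute $O(2^{(1-\epsilon)l})$ cut points. Together with $D(n)\ge k(n)$, this gives $D(x)\asymp x^{1-\epsilon}$.

For any $p$ of order $n^\epsilon$, the cut points at these times are at most $2^l$ and have a divisor in $(c2^{\epsilon l},C2^{\epsilon l}]$. Lemma \ref{lemford} and summation over $l$ give $D(x)\le CF(x)$. If $p$ is exhaustive, every integer in $(x^\epsilon,2x^\epsilon]$ equals $p(n)$ for some $n\in[cx,Cx]$. Hence
\[
D(Cx)\ge H(cx,x^\epsilon,2x^\epsilon),
\]
and Lemma \ref{lemford} gives $D(x)\asymp F(x)$. This also proves the last assertion of the theorem: for arbitrary $p$ of order $n^\epsilon$, take for $\Lambda$ a large multiple of the counting function of $\lfloor n^\epsilon\rfloor$.

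In the prime case, the times $2^{l-1}<n\le2^l$ use $O(2^{\epsilon l}/l)$ block lengths, so $D(x)\le Cx/\log x$. Conversely, $(x^\epsilon,2x^\epsilon]$ contains at least $cx^\epsilon/\log x$ primes. By time $Cx$, each of them has produced at least $cx^{1-\epsilon}$ cut points in $[1,x]$. An integer in $[1,x]$ is divisible by at most $1/\epsilon$ of these primes. Therefore $D(x)\asymp x/\log x$.
\end{proof}

\subsection{Slow Mixing Rates}

\begin{proof}[Proof of Theorem \ref{theo3}, parts 1 and 2]
For a sequence in $\mathcal K(a,\delta)$ we have $ES_n^2\le Cn$. The variables $S_n^2/n$ are uniformly integrable, since they converge in distribution and their means converge to the mean of the limit. Part 2 of Lemma \ref{lemclass} gives $S_{kp}^2/(k^2p)\to0$ a.s. Put
\[
R_n=\frac1{kp}\max_{j\le k}\Big|\sum_{i\le j}(S_{p,i}^2-\sigma^2p)\Big|.
\]
Then $\max_iS_{p,i}^2/(kp)\le2R_n+\sigma^2/k$. By (\ref{znorm}) and Proposition \ref{propcrit}, it suffices to prove $R_n\to0$, in probability for part 1 and almost surely for part 2.

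Write $W_i=S_{p,i}^2/p$. For part 1, apply Lemma \ref{lemmax} to $\min(W_i,B)$ with fixed $B$, $d=2$, $\alpha=\alpha(p)$ and $x=\eta k$. The bound tends to zero for every $\eta>0$, and uniform integrability allows us to let $B\to\infty$.

Now let $p$ be dyadic. Then $R_n\le4R_{2^l}$ for $2^{l-1}<n\le2^l$, so only $n=2^l$ has to be considered. For this $n$, put $w=\lceil n^{1/(1+a)}\rceil$ and note that $\alpha(w)\le Cw/n$.

Suppose first that $\epsilon<\epsilon_-$. Let $B=n^\gamma$, where $\epsilon(2+\delta)/\delta<\gamma<a/(1+a)$. If $\delta<\infty$, Minkowski's inequality gives
\[
E(W_1-B)_+\le B^{-\delta/2}EW_1^{1+\delta/2}\le CB^{-\delta/2}p^{1+\delta/2}\le Cn^{-c}.
\]
If $\delta=\infty$, then $W_1\le Cp\le B$ for large $n$. In both cases, $k^{-1}\sum_{i\le k}(W_i-B)_+\to0$ a.s.\ along $n=2^l$, and $E\min(W_1,B)\to\sigma^2$. Apply Lemma \ref{lemmax} to $\xi_i=\min(W_i,B)$ with $d=\lceil w/p\rceil+1\le Cw/p$, $\alpha=\alpha(w)$ and $x=\eta k$. Since $E\xi_1^2\le CB$, the resulting bound for fixed $\eta$ is
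\[
O(Bw/n)=O\big(n^{\gamma-a/(1+a)}\big).
\]
This is summable along $n=2^l$, so $R_{2^l}\to0$ a.s.

Suppose next that $\epsilon>\epsilon_+$, so that $w/p\le Cn^{-c}$. For large $l$, split $S_{p,i}=S_i'+S_i''$, where $S_i'$ consists of the first $q_l=p-w$ summands. The mean of $n^{-1}\sum_{i\le k}(S_i'')^2$ is at most $Cw/p$, so this variable tends to zero a.s.\ along $n=2^l$.

Put $u_i=(S_i')^2/(2n)$ and $\xi_i=f(u_i)$, with $f$ and $\tau_l$ as in Lemma \ref{lemtail}. Then $kE\xi_1^2\le\tau_l$, so $\sum_{i\le k}\xi_i^2\to0$ a.s. In particular, eventually all $u_i$ are at most $1$. Since $0\le u-f(u)\le2f(u)^2$ on $[0,1]$, we get $\sum_{i\le k}|u_i-\xi_i|\to0$ a.s. Lemma \ref{lemmax} with $d=B=1$ and $\alpha=\alpha(w)$ gives the summable bound
\[
P\Big(\max_{j\le k}\Big|\sum_{i\le j}(\xi_i-E\xi_1)\Big|>2\eta\Big)\le\frac{4\tau_l}{\eta^2}+\frac{Cw}{\eta p}.
\]
Uniform integrability yields $2nE\xi_1/p\to\sigma^2$. Altogether,
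\[
\frac1n\max_{j\le k}\Big|\sum_{i\le j}\big((S_i')^2-\sigma^2p\big)\Big|\rightarrow0\quad\text{a.s.}
\]
By the triangle inequality in $\R^j$, we may replace $S_i'$ by $S_{p,i}$. Hence $R_{2^l}\to0$ a.s.
\end{proof}

The counterexample consists of independent signs and rare pulses whose increments sum to zero. Rare perturbations that cancel in the partial sums go back to Herrndorf \cite{herr} and Bradley \cite{bra2}. Giraudo and Voln\'y \cite{gira} used tent-shaped ones to separate the central limit theorem from the invariance principle. Here the shape of the pulses is adapted to the cut points.

\begin{proof}[Proof of Theorem \ref{theo3}, part 3]
\emph{Construction.} For $l\in\N$, let $\pi_l=1/(l2^l)$ and
\[
b_l=\begin{cases}2p(2^l),&\epsilon_-\le\epsilon\le\epsilon_+,\\ \lceil\pi_l^{-1/(1+a)}\rceil,&\epsilon>\epsilon_+.\end{cases}
\]
Let $L_l$ be the least multiple of $2b_l$ that is at least $\pi_l^{-1/(1+a)}$, and let $A_l=(2^l/(L_lb_l))^{1/2}$. In both cases
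\begin{equation}\label{param}
L_l\asymp(l2^l)^{1/(1+a)},\qquad\pi_lL_l\asymp L_l^{-a},\qquad b_l\ge c2^{\epsilon_-l}.
\end{equation}
Define the zigzag $g_l(u)=A_l\operatorname{dist}(u,2b_l\Z)$ for $0\le u\le L_l$, and $g_l(u)=0$ otherwise.

Take independent variables $Y_t$ and $\xi_{l,s}$, where $s,t\in\Z$ and $l\in\N$, with
\[
P(Y_t=\pm1)=\tfrac12,\qquad P(\xi_{l,s}=\pm1)=\tfrac12\pi_l,\qquad P(\xi_{l,s}=0)=1-\pi_l.
\]
The pulse $(l,s)$ has level $l$ and occupies the interval $\{s+1,\ldots,s+L_l\}$. It is \emph{active} if $\xi_{l,s}\ne0$. It is \emph{retained} if it is active and meets no other active pulse of level at least $l$. Retained pulses are disjoint. We define a stationary sequence by
\[
G_t=\sum_{(l,s)\text{ retained}}\xi_{l,s}\,g_l(t-s),\qquad X_t=Y_t+G_t-G_{t-1}.
\]
Let $\mathcal U$ be the $\sigma$-field generated by all $|\xi_{l,s}|$. Given $\mathcal U$, the $Y_t$ and the signs of the retained pulses are independent and symmetric.

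\emph{Moments.} Put $\vartheta=a/(1+a)$. By (\ref{param}), $A_l^2\le C2^{(\vartheta-\epsilon_-)l}l^{-(1-\vartheta)}$. If $\delta=\infty$, then $\epsilon_-=\vartheta$, and $X_1$ is bounded. Otherwise $\vartheta-\epsilon_-=2\vartheta/(2+\delta)$, and disjointness gives
\[
E|G_1-G_0|^{2+\delta}\le\sum_l\pi_lL_lA_l^{2+\delta}\le C\sum_ll^{-1-(1-\vartheta)\delta/2}<\infty.
\]
By symmetry, $EX_1=0$.

\emph{Central limit theorem.} The difference $g_l(u+n)-g_l(u)$ is nonzero for at most $2L_l$ integers $u$ and is bounded by $A_l\min(n,b_l)$. Orthogonality of the signs gives
\[
\frac{E(G_n-G_0)^2}n\le\frac2n\sum_l\pi_lL_lA_l^2\min(n,b_l)^2=\sum_l\frac2l\min\Big(\frac n{b_l},\frac{b_l}n\Big).
\]
This tends to zero, because $b_j/b_l\ge c2^{c(j-l)}$ for $j\ge l$ and $1/l\to0$. Thus (\ref{clt}) and the convergence of variances hold with $\sigma^2=1$.

\emph{Mixing rate.} By (\ref{param}), the probability that an active pulse of length greater than $n/4$ meets $[0,n]$ is at most
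\[
\sum_{l:\,L_l>n/4}\pi_l(L_l+n)\le Cn^{-a}.
\]
Suppose that this does not happen. Then every active pulse containing a point $t\le0$, and every active pulse meeting such a pulse, lies in $(-\infty,n/2]$. So $(X_t)_{t\le0}$ agrees with the sequence constructed using only the pulses contained in $(-\infty,n/2]$. Likewise, $(X_t)_{t\ge n}$ agrees with the sequence constructed using only the pulses contained in $(n/2,\infty)$. These two modified sequences are independent. Hence $\alpha(n)\le Cn^{-a}$, and $(X_t)$ belongs to $\mathcal K(a,\delta)$.

\emph{Pulses that are seen by the bootstrap.} Let $v_n(l,s)$ be the vector $z_n$ of the deterministic sequence $t\mapsto g_l(t-s)-g_l(t-1-s)$. We claim that for large $l$ there is a set $\mathcal S_l\subset[0,2^l]$ of at least $c2^l$ integers such that
\begin{equation}\label{seen}
\text{for every }s\in\mathcal S_l\text{ there is an }n\ge2^l\text{ with }|v_n(l,s)|_2^2\ge c_0,
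\end{equation}
where $c_0>0$ does not depend on $l$. In both cases below, the pulse lies in $[1,k(n)p(n)]$, so the centering term in (\ref{znorm}) vanishes.

If $\epsilon\le\epsilon_+$, take $n=2^l$ and $\mathcal S_l=\{0,\ldots,2^{l-2}\}$. Each of the $L_l/b_l$ monotone pieces of the pulse has length $2p$ and therefore contains a whole block. Hence
\[
|v_n(l,s)|_2^2\ge\frac{L_l}{b_l}\cdot\frac{p^2A_l^2}{2^l}=\frac14.
\]

If $\epsilon>\epsilon_+$ and $p$ is exhaustive, then $L_l=2b_l$, and $g_l$ is a single tent of height $2^{(l-1)/2}$. Let $M=\lceil c_22^{\epsilon(l+1)}\rceil$, where $p(n)\le c_2n^\epsilon$, and let $N=\lfloor2^l/(4M)\rfloor$. Let $\mathcal S_l$ consist of the integers $s$ with $|s+b_l-iq|\le b_l/2$ for some $N<i\le2N$ and $M<q\le2M$. For large $l$ we have $\mathcal S_l\subset[0,2^l]$, and Lemma \ref{lemprod} gives $\#\mathcal S_l\ge c2^l$.

Given such $s$, $i$ and $q$, choose $n$ with $p(n)=q$. Then $2^{l+1}\le n\le C2^l$. For large $l$ we have $q>2b_l$, so the pulse lies in the blocks $i$ and $i+1$, and $i+1\le k(n)$. Its sum over block $i$ is $g_l(iq-s)$, which is at least half the height of the tent. Hence $|v_n(l,s)|_2^2\ge2^l/(8n)\ge c_0$. This proves (\ref{seen}).

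\emph{Failure of strong consistency.} The events that some pulse $(l,s)$ with $s\in\mathcal S_l$ is active are independent for different $l$ and have probability at least $c/l$. So infinitely many of them occur a.s. The expected number of these pulses at level $l$ that are active but not retained is at most
\[
\#\mathcal S_l\cdot\pi_l\sum_{j\ge l}\pi_j(L_j+L_l)\le CL_l^{-a},
\]
which is summable. Thus a.s.\ there are infinitely many $l$ for which a pulse $(l,s)$ with $s\in\mathcal S_l$ is retained.

Now condition on $\mathcal U$. Then $V_n=|z_n(X)|_2^2$ is a polynomial of degree two in finitely many independent signs, and
\[
E(V_n\mid\mathcal U)=1-\frac1k+\sum_{(l,s)\text{ retained}}|v_n(l,s)|_2^2.
\]
By (\ref{seen}), this is at least $1+c_0/2$ for infinitely many $n$. Inequality (\ref{chaos}) and Fatou's lemma give
\[
P\big(\limsup V_n\ge1+c_0/2\big)\ge1/324.
\]
Changing finitely many $X_t$ changes $z_n(X)$ by a vector whose norm tends to zero. So the event above is a tail event of a strongly mixing sequence, and its probability is one. Proposition \ref{propcrit} then gives $\limsup\Delta_n>0$ a.s.
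\end{proof}

\begin{thebibliography}{99}
\bibitem{bona}Bonami, A. (1970), `\'Etude des coefficients de Fourier des fonctions de $L^p(G)$', {\slshape Ann. Inst. Fourier} {\bfseries 20} 335--402.
\bibitem{bra2}Bradley, R.C. (1985), `On the central limit question under absolute regularity', {\slshape Ann. Probab.} {\bfseries 13} 1314--1325.
\bibitem{brad}Bradley, R.C. (2007), {\slshape Introduction to Strong Mixing Conditions}, Vol. 1--3, Kendrick Press, Heber City.
\bibitem{burk}Burkholder, D.L. (1973), `Distribution function inequalities for martingales', {\slshape Ann. Probab.} {\bfseries 1} 19--42.
\bibitem{calh}Calhoun, G. (2018), `Block bootstrap consistency under weak assumptions', {\slshape Econometric Theory} {\bfseries 34} 1383--1406.
\bibitem{carl}Carlstein, E. (1986), `The use of subseries values for estimating the variance of a general statistic from a stationary sequence', {\slshape Ann. Statist.} {\bfseries 14} 1171--1179.
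\bibitem{dsw}Dehling, H., Sharipov, O.Sh. and Wendler, M. (2015), `Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics', {\slshape J. Multivariate Anal.} {\bfseries 133} 200--215.
\bibitem{esse}Esseen, C.-G. and Janson, S. (1985), `On moment conditions for normed sums of independent variables and martingale differences', {\slshape Stochastic Process. Appl.} {\bfseries 19} 173--182.
\bibitem{fleg}Flegal, J.M. and Jones, G.L. (2010), `Batch means and spectral variance estimators in Markov chain Monte Carlo', {\slshape Ann. Statist.} {\bfseries 38} 1034--1070.
\bibitem{ford}Ford, K. (2008), `The distribution of integers with a divisor in a given interval', {\slshape Ann. of Math.} {\bfseries 168} 367--433.
\bibitem{gine}Gin\'e, E. and Zinn, J. (1989), `Necessary conditions for the bootstrap of the mean', {\slshape Ann. Statist.} {\bfseries 17} 684--691.
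\bibitem{gira}Giraudo, D. and Voln\'y, D. (2014), `A strictly stationary $\beta$-mixing process satisfying the central limit theorem but not the weak invariance principle', {\slshape Stochastic Process. Appl.} {\bfseries 124} 3769--3781.
\bibitem{herr}Herrndorf, N. (1983), `Stationary strongly mixing sequences not satisfying the central limit theorem', {\slshape Ann. Probab.} {\bfseries 11} 809--813.
\bibitem{kall}Kallenberg, O. (2002), {\slshape Foundations of Modern Probability}, 2nd ed., Springer, New York.
\bibitem{peli}Peligrad, M. (1998), `On the blockwise bootstrap for empirical processes for stationary sequences', {\slshape Ann. Probab.} {\bfseries 26} 877--901.
\bibitem{radu}Radulovi\'c, D. (1996), `The bootstrap of the mean for strong mixing sequences under minimal conditions', {\slshape Statist. Probab. Lett.} {\bfseries 28} 65--72.
\bibitem{shao}Shao, Q.M. (1995), `Maximal inequalities for partial sums of $\rho$-mixing sequences', {\slshape Ann. Probab.} {\bfseries 23} 948--965.
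\bibitem{shyu}Shao, Q.M. and Yu, H. (1993), `Bootstrapping the sample means for stationary mixing sequences', {\slshape Stochastic Process. Appl.} {\bfseries 48} 175--190.
\bibitem{shwe}Sharipov, O.Sh. and Wendler, M. (2009), `Bootstrap for the sample mean and for $U$-statistics of mixing and near epoch dependent processes', arXiv:0911.3083.
\bibitem{tewe}Tewes, J., Politis, D.N. and Nordman, D.J. (2019), `Convolved subsampling estimation with applications to block bootstrap', {\slshape Ann. Statist.} {\bfseries 47} 468--496.
\end{thebibliography}

\end{document}
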